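# Tight Bounds for Replanning with Exact Transition Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Adapted Monte Carlo Tree Search (UA-MCTS) keeps an imperfect model fixed and learns the size of its errors instead of the true transitions. We determine how far this approach can go in the worst case. We study deterministic goal-reaching problems with $n$ states, two actions and no dead ends. The model is wrong on at most $k$ transitions, and the agent is told which ones.

If the agent searches from scratch at every step, the best possible guarantee is $2^{k^2/2\pm O(k)}$ expected steps, for $k^2\le n\le k^{O(1)}$. We then let it keep working memory until the model next mispredicts, and give it ideally trained parameters that stay fixed during an episode. When $\log(n/k)$ lies between a large constant and $\sqrt k$, there is a threshold at $\log\log(n/k)$ parameter bits per wrong transition. With three more bits per wrong transition, the agent can always follow a shortest path. With two fewer, it needs $2^{k/(2\log(n/k))}$ expected steps on some instance. The upper bounds are information-theoretic.

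## 1 Introduction

Lookahead search relies on a model of the environment, and that model is often wrong in places. One response is to repair it. Another is to record where it fails and let the search take this into account.

Kohankhaki et al. (2024) take the second route. Their UA-MCTS uses a scalar transition uncertainty in all four phases of tree search. They evaluate it in an *offline scenario*, where the exact uncertainty is supplied, and in an *online scenario*, where a network estimates it. Their experiments suggest that the approach needs less network capacity than learning the transitions, and that it can succeed even when every path to the goal uses a wrong transition. They leave the further study of problems that require entering uncertain regions to future work.

We ask what any method of this kind can guarantee on such problems. Once an agent knows exactly where its model is wrong, how much more must it learn?

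For $n$ polynomial in $k$, standard arguments leave a wide gap. A combination lock shows that uncertainty alone can require $2^{\Omega(k)}$ steps, and that a constant number of extra bits per error can be necessary. Storing each error's outcome, or its value as in CMAX++ (Vemula, Bagnell, and Likhachev 2021), takes about $\log n$ bits per error.

We close this gap for agents that discard their working memory when the model mispredicts. For $k^2\le n\le k^{O(1)}$ and large $k$, the optimal guarantees are as follows, where $\ell=\log(n/k)$.

| Working memory | Learned bits | Worst-case expected steps |
|---|---|---|
| None | $0$ | $2^{k^2/2\pm O(k)}$ |
| Until a misprediction | $0$ | $k^{(1+o(1))k}$ |
| Until a misprediction | $k^\alpha$, $0<\alpha<1$ | $k^{(1-\alpha+o(1))k}$ |
| Until a misprediction | $k(\log\ell-2)$ | at least $2^{k/(2\ell)}$ |
| Until a misprediction | $k(\log\ell+3)$ | the shortest-path length |

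The first row limits every redesign of the four phases of offline UA-MCTS, whatever its search budget. The last two rows make the capacity intuition of Kohankhaki et al. precise. Uncertainty is not enough, but the missing information per error is exponentially shorter than the name of a state.

## 2 Background

### 2.1 Goal Reaching with an Imperfect Model

Logarithms are base 2, and $n>k\ge2$. An instance has $n$ states, two actions, a start $s_0$, a terminal goal $g$, deterministic dynamics $M$ and a deterministic model $\hat M$. Under $M$, the goal is reachable from every state. The set of *errors*

$$W=\{(s,a):M(s,a)\ne\hat M(s,a)\}$$

has size at most $k$. All other transitions are *correct*. The *cost* of a policy is its expected number of real steps from $s_0$ to $g$.

The agent receives $\hat M$ and $W$. UA-MCTS uses the uncertainty $U(s,a)=\|\hat M(s,a)-M(s,a)\|^2$. With one-hot state features, $U=2\cdot\mathbf 1_W$, so our lower bounds hold with exact access to $U$. With any injective features, $U$ reveals $W$, so our upper bounds apply.

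### 2.2 Planners and Their Capacity

A policy is *memoryless* if it draws each action afresh from a distribution that depends only on the current state. Offline UA-MCTS builds a new tree for each decision and is therefore memoryless. Let $T_0(n,k)$ be the least worst-case cost achievable by choosing one memoryless policy from $(\hat M,W)$.

A policy is *restarting* if it may keep any working memory, but loses it whenever it executes an error. It then continues from the observed state alone. Examples include following a plan until it fails, and reusing a search tree while its predictions come true.

A *planner of capacity $b$* assigns to each $(\hat M,W)$ a list of at most $2^b$ restarting policies. Its cost on $M$ is that of the best policy in the list. The index into the list represents $b$ bits of ideally trained parameters. UA-MCTS with a frozen network is an example, with $b$ counting its weights and tuned hyperparameters. Let $T(n,k,b)$ be the least worst-case cost of a planner of capacity $b$. Computation is unrestricted.

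### 2.3 Ladders

Our hard instances share the following parts. A *gate* is a state where one action is a correct self-loop and the other is an error that $\hat M$ predicts will reach $g$. The self-loop only wastes time, so we assume that policies never use it. A *hub* is a state from which an acyclic network of correct transitions leads to a set of gates, its *menu*.

When a policy restarts at a hub, it induces a distribution on the menu that does not depend on $M$ or on the past. The *rank* of a gate is its position when the menu is sorted by decreasing probability, with ties broken in a fixed way.

In each construction, certain states are designated as levels $1,\dots,L+1$. The start is a gate leading to level 1, and both actions at level $L+1$ lead correctly to $g$. Spare states lead correctly to $s_0$. The policy induces a *ladder*: a Markov chain that moves from level $j$ to $j+1$ with probability $p_j$, and to each $i\le j$ with some probability $P_{ji}$.

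Let $\tau_j\ge1$ be the expected number of moves needed to get from $j$ to $j+1$. The cost is at least $\tau=\sum_{j\le L}\tau_j$. If some $p_j=0$, then $\tau=\infty$. Otherwise, conditioning on the first move gives

$$p_j\tau_j=1+\sum_{i<j}P_{ji}(\tau_i+\dots+\tau_{j-1}).\tag{1}$$

Lower bounds on $\tau$ also cover retraining between episodes. From any level, the expected number of remaining moves is at most $\tau$. If an episode begins $\sigma$ moves before it ends, then $\tau\le\mathbb E\sigma+\Pr(\text{failure})\,\tau$, so it succeeds with probability at most $\mathbb E\sigma/\tau$. (If $\tau=\infty$, it never succeeds.) Summing over episodes, the expected number of steps until the first success is at least the smallest $\tau$ in the list, however the policies are selected.

## 3 Planning with Uncertainty Alone

We begin with agents that have neither learned parameters nor working memory.

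**Theorem 1.** *We have $T_0(n,k)\le n^{O(1)}\,2^{k^2/2+O(k)}$. If $n\ge k^2$, then $T_0(n,k)\ge2^{k^2/2-O(k)}$.*

The proof is in Appendix A. The lower bound uses just two environments with the same model and the same uncertainty. Without spare states, they have $n=k^2/2+O(k)$ states. Uniformly random actions cost at most $n2^n$ on any instance. On this pair, therefore, exact uncertainty and unlimited search do not improve the leading term of the worst-case exponent over random actions.

## 4 Planning with Learned Parameters

Throughout this section, $\ell=\log(n/k)$ and $\ell_0$ is a sufficiently large absolute constant.

**Theorem 2 (Capacity threshold).** *Let $\ell_0\le\ell\le\sqrt k$.*

*(a) Some planner of capacity $k(\log\ell+3)$ follows a shortest path of $M$ on every instance.*

*(b) If $b\le k(\log\ell-2)$, then $T(n,k,b)\ge2^{k/(2\ell)}$.*

In its proof, $o(1)$ refers to $\ell\to\infty$, uniformly over $k\ge\ell^2$.

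### 4.1 Upper Bound

Fix $(\hat M,W)$. At most $n^k$ environments are consistent with it. A *target* is an error or the goal. Let $d(s,w)$ be the least number of steps needed from $s$ to execute the error $w$, or to reach $w=g$, using no other error. This quantity does not depend on $M$. Call $w$ *reachable* from $s$ if it is finite.

A *rule* $q$ gives, for each state $s$, a distribution $q(\cdot\mid s)$ on reachable targets. It defines a restarting policy: draw a target, follow a shortest route to it, and repeat. We call each such route a *leg*. A leg has at most $n$ steps.

Let $V_M(w)$ be the true distance to $g$ from the outcome of $w$, with $V_M(g)=0$. To break ties, add to each target's value a different fixed number from $[0,1)$, and call the result $v_M(w)$. Then

$$f_M(s)=\arg\min_w\,\bigl[d(s,w)+v_M(w)\bigr]$$

is unique, and the rule $f_M$ follows a shortest path. A rule is consulted only at $s_0$ and at outcomes of errors. Fix a set $S_M$ of exactly $k+1$ states containing these. We must describe $f_M$ on $S_M$ without describing $S_M$.

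**Lemma 1.** *On any fixed set $Y$ of $t$ states, the functions $f_M$ have at most $\binom{k+t}{t}$ distinct restrictions.*

*Proof.* Suppose that $f_M$ and $f_{M'}$ differ on $Y$ but take the same multiset of values there. Sum the optimality inequalities for $f_M$ over $Y$. At least one is strict, and the $v_M$ terms cancel, so

$$\sum_{s\in Y}d(s,f_M(s))<\sum_{s\in Y}d(s,f_{M'}(s)).$$

Exchanging $M$ and $M'$ gives the reverse inequality, a contradiction. So a restriction is determined by a multiset of $t$ targets, drawn from at most $k+1$. ∎

It follows that a few examples of optimal decisions say a great deal about the rest.

**Lemma 2.** *Let $1\le t\le k$ be an integer and $m=e(1+k/t)$. There is a set $\mathcal Q$ of rules with*

$$\log|\mathcal Q|\le t\log(enm/t)+O(\log k+\log\log n)$$

*such that every consistent $M$ has a rule $q\in\mathcal Q$ satisfying*

$$\prod_{s\in S_M}q(f_M(s)\mid s)\ge m^{-(k+2)}.\tag{2}$$

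*Proof.* Draw $M$ uniformly from an arbitrary nonempty set $\mathcal F$ of consistent environments. Draw $u_1,\dots,u_t$ uniformly from $S_M$ without replacement, and put $w_i=f_M(u_i)$. Let $Z$ be the unordered set of the first $t-1$ pairs $(u_i,w_i)$. Writing $H$ for entropy,

$$t\log m\ \ge\ H(w_1,\dots,w_t\mid u_1,\dots,u_t)\ \ge\ \sum_{i=1}^tH\bigl(w_i\mid u_i,(u_j,w_j)_{j\ne i}\bigr)\ =\ t\,H(w_t\mid u_t,Z).$$

The first step uses Lemma 1 and $\binom{k+t}{t}\le m^t$. The second uses the chain rule and the fact that conditioning reduces entropy. The last uses exchangeability, which also makes the order of the other pairs uninformative.

For each value $z$ of $Z$, define a rule $q_z$. If $(s,w)\in z$, it chooses $w$ at $s$. At any other $s$, it uses the law of $w_t$ given $Z=z$ and $u_t=s$, and is arbitrary if that event has probability zero. Given $(M,Z)$, the state $u_t$ is uniform on the remaining $k+2-t$ states of $S_M$. Hence

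$$\mathbb E\sum_{s\in S_M}\log\frac1{q_Z(f_M(s)\mid s)}=(k+2-t)\,H(w_t\mid u_t,Z)\le(k+1)\log m.$$

By Markov's inequality, $q_Z$ satisfies (2) with probability at least $1/(k+2)$. By Lemma 1, $Z$ takes at most $\binom n{t-1}\binom{k+t-1}{t-1}\le(enm/t)^t$ values. So a single rule $q_z$ satisfies (2) for a fraction at least

$$\gamma=\frac1{(k+2)(enm/t)^t}$$

of $\mathcal F$. Start with all consistent environments, add such a rule to $\mathcal Q$, remove the environments it serves, and repeat. None remain after $\lfloor\gamma^{-1}k\ln n\rfloor+1$ rounds. ∎

*Proof of Theorem 2(a).* Take $t=\lceil k/\ell\rceil$. Then $m\le e(1+\ell)$ and

$$\log|\mathcal Q|\le(k/\ell+1)(\ell+O(\log\ell))+O(\log k)=(1+o(1))k.\tag{3}$$

For each $q\in\mathcal Q$, draw $\lceil m^{k+2}(k\ln n+1)\rceil$ deterministic rules, sampling their values independently from $q$. By (2), for any given $M$, the probability that none agrees with $f_M$ on $S_M$ is below $n^{-k}$. So some outcome of the sampling serves every $M$. The logarithm of the size of this list is at most

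$$\log|\mathcal Q|+(k+2)\log m+O(\log k)\le k\bigl(\log\ell+1+\log e+o(1)\bigr).$$

Finally, $1+\log e<3$. ∎

### 4.2 Lower Bound

Let $r=\lfloor\ell\rfloor-1$, $D=\lfloor(k-1)/r\rfloor$ and $L=rD\ge k-r$. Create $D$ *blocks* of $r$ gates. For every nonempty subset of every block, create a hub with that menu, using a binary tree with at most $r$ internal states. The trees use at most $Dr2^r\le n/2$ states, so the construction fits in $n$ states. Including the start, there are at most $k$ gates.

An environment is specified by an ordering of each block. Its levels form $r$ *rounds* of $D$ levels. In round $i$, level $(i-1)D+c$ is the hub whose menu is the first $i$ gates of block $c$. The $i$th of these gates leads to the next level. This defines the outcome of every gate, and the goal is reachable from every state.

A gate in position $i$ of its block leads to a level no higher than the first level of round $i+1$. So any mistake loses all progress within the current round.

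*Proof of Theorem 2(b).* Fix a policy and a round with first level $j_0$. Put $\Phi_j=\tau_{j_0}+\dots+\tau_j$ and $\Phi_{j_0-1}=0$. Within the round, (1) gives $p_j\tau_j\ge1+(1-p_j)\Phi_{j-1}$, which rearranges to $p_j\Phi_j\ge1+\Phi_{j-1}$. So $\tau$ is at least the product of $1/p_j$ over the round. Multiplying over rounds,

$$\tau^r\ge\prod_{j=1}^L\frac1{p_j}.$$

For a fixed policy, the products $\prod_jp_j$ sum to 1 over the $(r!)^D$ environments. Indeed, they are the probabilities of generating the orderings backwards, by starting from each full block and repeatedly deleting the gate that the policy selects.

Summing over the list and averaging over environments, some environment has $\prod_jp_j\le2^b(r!)^{-D}$ for every listed policy. On that environment,

$$\log\tau\ge\frac{L\log(r/e)-b}{r}\ge\frac{k(2-\log e-o(1))}{\ell}\ge\frac k{2\ell},$$

since $2-\log e>0.55$. ∎

### 4.3 Capacity vs. Time

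Three further lemmas describe what smaller capacities achieve. They are proved in Appendices B, C and D.

**Lemma 3.** *There is an absolute constant $C$ with the following properties.*

*(i) If $b\le k\log n$, then $T(n,k,b)\le2n\bigl(Ck\log n/(b+1)\bigr)^{k+2}$.*

*(ii) If $\ell_0\le\ell\le\sqrt k$ and $b\ge2k$, then $\log T(n,k,b)\le C(k2^{-b/k}\log\ell+\log n)$.*

**Lemma 4.** *If $\ell_0\le\ell\le\sqrt k$ and $y=\ell2^{-b/k}\ge700$, then $\log T(n,k,b)=\Omega(k2^{-b/k}\log y)$.*

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. If $\kappa=k/(b+1)$ is sufficiently large in terms of $\varepsilon$, and $n\ge k\kappa^\varepsilon$, then $T(n,k,b)\ge\kappa^{(1-\varepsilon)k}$.*

**Theorem 3 (Tradeoff).** *Fix $\varepsilon\in(0,1)$. Let $k$ be sufficiently large and $k^{1+\varepsilon}\le n\le2^{\sqrt k}$. For $0\le b\le(1-\varepsilon)k\log\log n$,*

$$\log T(n,k,b)=\Theta_\varepsilon\!\left(k\,2^{-b/k}\log\Bigl(\log n+\frac k{b+1}\Bigr)\right).$$

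*If also $n\le k^{O(1)}$ and $b+1=\Theta(k^\alpha)$ for a fixed $\alpha\in[0,1)$, then $T(n,k,b)=k^{(1-\alpha+o(1))k}$.*

*Proof.* In this range, $\ell=\Theta_\varepsilon(\log n)$ and $\log n\le k/\log n\le k2^{-b/k}$. The upper bound follows from Lemma 3(i) for $b\le2k$, and from Lemma 3(ii) otherwise.

We have $y=\Omega_\varepsilon((\log n)^\varepsilon)$, so Lemma 4 gives the lower bound when $\kappa\le\log n$. Lemma 5 gives it when $\kappa>\log n$. The last statement follows from Lemma 3(i) and from Lemma 5 applied with arbitrarily small constants in place of $\varepsilon$. ∎

Thus, for $k\le b\le(1-\varepsilon)k\log\log n$, the logarithm of the optimal cost decays exponentially in the number of bits per error.

## 5 Related Work

The setting and the capacity question come from Kohankhaki et al. (2024). Their theorems concern bandit regret and visit counts inside a search tree, and do not bound the real steps needed to reach a goal.

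CMAX (Vemula et al. 2020) reaches the goal in $n^2$ steps, provided that a path avoiding all discovered errors always exists. CMAX++ (Vemula, Bagnell, and Likhachev 2021) learns values for the errors and needs at most $n^3$ steps when the model is optimistic. Our decomposition $d+V_M$ follows its hybrid search. Our hard instances have optimistic models, so they separate restarting planners of small capacity from CMAX++, which updates its values during execution. Replanning after an unexpected outcome is standard (Yoon, Fern, and Givan 2007).

Combination locks and reset chains are classical obstacles to undirected exploration (Whitehead 1991; Koenig and Simmons 1993). Van der Vegt, Jansen, and Junges (2023) show that winning in several environments at once can require exponentially many memory states. Miller and Pelc (2015) trade advice against search cost in unknown undirected graphs, for agents with persistent memory. We know of no earlier superexponential time bound, or superlinear capacity bound, in terms of the number of located model errors.

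Storing $f_M$ without $S_M$ is a retrieval problem. General retrieval structures (Dietzfelbinger and Pagh 2008) would use about $k\log k$ bits. Monotone minimal perfect hashing is a precedent for much smaller space when the values have structure (Assadi, Farach-Colton, and Kuszmaul 2023).

Lemma 1 is the usual exchange argument for optimal assignments. Lemma 2 combines a leave-one-out entropy bound with greedy covering (Lovász 1975). Narrowing the possible labels with a few examples also appears in list learning (Brukhim et al. 2022). Lemma 5 uses lattice points in convex position, an idea going back to Behrend (1946).

## 6 Conclusion and Future Work

When wrong transitions cannot be avoided, exact uncertainty leaves the worst-case cost of restarting planners superexponential in the number of errors. In the range of Theorem 2, about $\log\log(n/k)$ further bits per error give shortest paths, and the threshold is located to within five bits per error.

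The results are asymptotic and worst-case, so they do not conflict with the experiments on UA-MCTS. The lower bounds do not cover agents that carry memory across mispredictions or retrain within an episode. The upper bounds do not give an efficient way to train or evaluate the parameters. Finding one is open, as is the question of whether memoryless policies can match Theorem 2(a).

## Appendix A: Proof of Theorem 1

### Lower bound

We may assume that $k$ is large. Let $r=k-1$, and create a state for each integer interval $[a,j]\subseteq[1,r]$. The singletons are gates. At any other interval, one action deletes the left endpoint and the other deletes the right endpoint. Together with the start, the last level and the goal, this gives $\binom{r+1}2+3\le k^2$ states.

In the first environment, the start leads to $[1,2]$, gate $j<r$ leads to $[1,j+1]$, and gate $r$ leads to the last level. The other $L=\binom r2$ levels are the intervals $[a,j]$ with $a<j$, numbered $\binom{j-1}2+a$. Deleting the left endpoint advances one level. Deleting the right endpoint falls back exactly $j-2$ levels. The second environment is the mirror image of the first.

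Fix a memoryless policy. At each interval, the advancing action in one environment is the falling action in the other. If either action has probability zero, one of the two costs is infinite. Otherwise, let $o_i=(1-p_i)/p_i$. The products $\prod_io_i$ in the two environments are reciprocal, so by symmetry we may assume that $\prod_io_i\ge1$ in the first.

By (1), level $i=[a,j]$ satisfies

$$\tau_i\ge o_i\sum_{u=1}^{j-2}\tau_{i-u}.$$

Also $\tau_1\ge o_1$, and $j\ge3$ whenever $i\ge2$. Hence $\tau_i\ge o_1\cdots o_i$ for all $i$.

Let $d=\lceil\sqrt k\rceil$ and $i_0=\binom{d+1}2=O(k)$. Define $\phi$ by $\sum_{u=1}^d\phi^{-u}=1$, and put $\nu=\sum_{u=1}^du\phi^{-u}$. Then $\phi>3/2$ and $\phi=2-\phi^{-d}$, so $\log\phi=1-O(1/k)$.

For $i>i_0$ we have $j-2\ge d$. The weighted AM–GM inequality, with weights $\phi^{-u}$ applied to the numbers $\phi^u\tau_{i-u}$, gives

$$\sum_{u=1}^d\phi^{-u}(\log\tau_i-\log\tau_{i-u})\ge\log o_i+\nu\log\phi.$$

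Sum over $i_0<i\le L$. For each $u$, the differences telescope to at most $u\log\tau-\log\tau_{i_0}$, because $1\le\tau_i\le\tau$. Therefore

$$\nu\log\tau\ge\log\tau_{i_0}+\sum_{i>i_0}\log o_i+(L-i_0)\nu\log\phi\ge(L-i_0)\nu\log\phi.$$

Dividing by $\nu$ gives $\log\tau\ge k^2/2-O(k)$.

### Upper bound

Where a path of correct transitions to $g$ exists, follow a shortest one. For any other state $s$, let $R(s)\ne\emptyset$ be the set of errors reachable from $s$ through correct transitions.

Among these states, consider the strongly connected components of the graph of correct transitions. The set $R$ is constant on each. An *exit* of a component is either an error $w$ at one of its states, with associated set $\{w\}$, or a correct transition to an outside state $s'$, with associated set $R(s')$. Call the component *final* if every exit of the second kind strictly reduces $R$.

Outside final components, follow a shortest correct path to a final component with the same $R$. Such a path exists, and $R$ is constant along it, so this choice is memoryless.

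In a final component, select an inclusion-minimal family of exits whose sets cover $R$. Suppose it has $c\le k$ members. Each has a private element, so each of their sets has size at most $|R|-(c-1)$.

Take a closed walk of length at most $n^2$ through all states of the component, empty if there is only one state. Weight each internal transition by the number of times the walk uses it. Give each selected exit weight $\eta=1/(nk^2)$, and all other exits weight zero. Choose actions in proportion to these weights.

We show that the exit is nearly uniform from any entry state. Let $y(s)$ be the expected number of visits to $s$ before exiting, divided by the total weight leaving $s$. The expected number of uses of a transition from $s$ is then its weight times $y(s)$.

Let $y'>y''$ be consecutive values of $y$. The closed walk crosses the cut $\{y\ge y'\}$ equally often in both directions, say $\omega\ge1$ times. The agent's crossings in the two directions differ by at most one. Hence $\omega(y'-y'')\le1$, and any two values of $y$ differ by at most $n$.

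The exit probabilities therefore differ by at most $1/k^2$, so each is at least

$$\frac1c-\frac1{k^2}\ge\Bigl(1-\frac1k\Bigr)2^{-(c-1)}.$$

Also $y\le n+1/\eta$, so the expected time in the component is polynomial in $n$.

At most $k$ final components are visited before the next error. It follows that the expected time to the next error is polynomial in $n$, and that any prescribed $w\in R(s)$ is the next error with probability at least

$$(1-1/k)^k\,2^{-(|R(s)|-1)}\ge2^{-|R(s)|-1}.$$

From any state, take a true path to $g$ with the fewest errors, $w_1,\dots,w_h$. Let $u_1$ be its first state, and let $u_j$ be the outcome of $w_{j-1}$. By minimality, the errors are distinct and $R(u_j)$ contains none of $w_{j+1},\dots,w_h$. Thus $|R(u_j)|\le k-h+j$.

The policy executes these errors in order, and then reaches $g$, with probability at least $2^{-k(k+3)/2}$. This holds from every state. An attempt, ended at the goal or at the first deviating error, has polynomial expected length. The bound follows. ∎

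## Appendix B: Proof of Lemma 3

**(i)** Run a rule satisfying (2). From any restart, following $f_M$ visits distinct states of $S_M$. So the policy agrees with $f_M$ all the way to $g$ with probability at least $m^{-(k+2)}$. End an attempt at $g$ or after the first leg that disagrees. Each attempt has at most $2n$ steps, so the cost is at most $2n(6k/t)^{k+2}$.

Lemma 2 uses at most $C_1t\log n$ bits, for an absolute constant $C_1\ge1$. Take $t=\lfloor b/(C_1\log n)\rfloor$ if this is positive. Otherwise $b+1=O(\log n)$, and the rule that is uniform on reachable targets costs at most $2n(k+1)^{k+1}$ by the same argument. Both cases give (i).

**(ii)** Take $t=\lceil k/\ell\rceil$. By (3), specifying a rule that satisfies (2) takes at most $2k$ bits. Let $q$ be its average with the uniform rule, and put $c(s)=-\log q(f_M(s)\mid s)$. Then

$$c(s)\le\log(2k+2),\qquad\sum_{s\in S_M}c(s)<\Gamma:=(k+2)\log(2m)=O(k\log\ell).$$

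Let $\beta=\lfloor b/k\rfloor-2$. Sort $S_M$ by increasing true distance to $g$, and give $s$ the label

$$\Bigl\lfloor\frac{2^\beta}{\Gamma}\sum_{s'\text{ before }s}c(s')\Bigr\rfloor\in\{0,\dots,2^\beta-1\}.$$

The states sharing a label have total $c$ at most $2^{-\beta}\Gamma+\log(2k+2)$. Use $\beta k$ further bits to store, for each error, the label of its outcome. Give the target $g$ label $-1$. At a restart, sample from $q$ conditioned on the reachable targets of smallest label.

The label of $f_M(s)$ is at most that of $s$, so labels never increase. At each restart, either the label is certain to decrease, or $f_M(s)$ is chosen with probability at least $2^{-c(s)}$. Hence, within $k+1$ legs, the agent lowers its label or reaches $g$ with probability at least $2^{-2^{-\beta}\Gamma}/(2k+2)$. At most $k+1$ labels occur on $S_M$, so the cost is at most

$$2n(k+1)^3\,2^{2^{-\beta}\Gamma}.$$

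This gives (ii). ∎

## Appendix C: Proof of Lemma 4

Use the construction of Section 4.2, and let $u=\lfloor y/700\rfloor\ge1$. Suppose that every environment has a listed policy with

$$\log\tau\le\frac D2\,u\log(u+1).\tag{4}$$

For such a policy, let $\rho_j$ be the rank of the advancing gate at level $j$.

For an integer $h$ with $u\le h\le r$, divide the rounds into at most $2r/h$ windows of at most $h$ consecutive rounds. Suppose that $\rho_j>2h$. Then at least $2h$ other gates have probability at least $p_j$. At most $h-1$ of them have positions belonging to the current window. So at least $h+1$ lead to the first level of the window or below.

By (1), $\tau_j\ge(h+1)\tau_{j'}$ for every earlier level $j'$ in the window. Also $\tau_j\ge1/p_j\ge h+1$. A window therefore contains at most $\log\tau/\log(h+1)$ such levels. With (4), this gives

$$\#\{j:\rho_j>2h\}\le Lu/h.$$

The same inequality is trivial for $h>r$.

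Let $a_j$ be the least nonnegative integer with $\rho_j\le2^{a_j+1}u$. Taking $h=u,2u,4u,\dots$ and summing gives $\sum_ja_j\le2L$. There are at most $\binom{3L}L\le8^L$ such sequences $(a_j)$, and each allows at most $(8u)^L$ rank sequences.

The policy and the ranks determine the environment. In each block, the rank at the full menu identifies the last gate. Deleting that gate gives the previous menu, and so on. Therefore

$$(r/e)^L\le(r!)^D\le2^b(64u)^L.$$

We have $r\ge\ell/2$. Since $b\le k\log\ell$ and $k\ge\ell^2$, we also have $b/L-b/k\le(\log\ell)/(\ell-1)\le1$. It follows that $u\ge y/(256e)>y/700$, a contradiction.

So on some environment, (4) fails for every listed policy. Its right side is $\Omega((k/\ell)\,y\log y)=\Omega(k2^{-b/k}\log y)$. ∎

## Appendix D: Proof of Lemma 5

Write $[N]=\{0,\dots,N-1\}$. Fix $d=\lceil15/\varepsilon\rceil$. For an integer $R$, put

$$N=d^2R,\qquad J=d^4R^2,\qquad J'=(1+4/d)J.$$

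**The model.** One *copy* of the construction has a gate at each point of $[N+R]^d\times[(1+6/d)J]$. Its number of gates is

$$B=\Theta_d(R^{d+2}),\qquad B\le e^{7/d}N^dJ.$$

It has a hub for each $(x,z)\in[N]^d\times[J']$, with menu

$$\{(x+y,\ z+2\|y\|^2):y\in[R]^d\}.$$

To implement the menus with two actions, use states $(x,z,i,v)$ with $1\le i\le d$ and $v\in[R]$. The hub $(x,z)$ is the state $(x,z,1,0)$. One action *commits*: it adds $v$ to $x_i$ and $2v^2$ to $z$, then moves to coordinate $i+1$ with $v=0$, or to the gate if $i=d$. The other action increments $v$, or commits if $v=R-1$. At most $dRB$ such states are reachable from the hubs.

Choose the largest $R$ with $B\le\kappa/(2d)$, and take $Q=\lfloor(k-1)/B\rfloor$ copies. Then

$$R=\Theta_d(\kappa^{1/(d+2)}),\qquad QB\ge k-B\ge(1-1/d)k,\qquad Q>b.$$

There are at most $k$ gates. For large $\kappa$, there are at most $(dR+1)k+2\le k\kappa^\varepsilon$ states.

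**The environments.** Each copy has a secret $a\in[R]^d$. The *depth* of a hub $(x,z)$ is $z-4\langle a,x\rangle$. Its *designated gate* is the one with $y=a$. Different hubs have different designated gates.

The levels are the hubs with depth in $[J]$, taken from all copies and listed by decreasing depth. Each copy has exactly $N^d$ hubs at each such depth, because $0\le4\langle a,x\rangle\le4J/d$. The designated gate of a level leads to the next level. All other gates lead to level 1.

Suppose that gate $y\ne a$ in the menu of $(x,z)$ is the designated gate of some hub. That hub is

$$(x+y-a,\ z+2\|y\|^2-2\|a\|^2),$$

and its depth exceeds that of $(x,z)$ by $2\|y-a\|^2\ge2$. Thus every mistake leads to level 1, or to the successor of a level whose depth is greater by at least two. In particular, the levels form a ladder.

**Choosing the secrets.** Put $\rho=\lfloor R^d/(4^ddJ')\rfloor=\Theta_d(R^{d-2})$. Fix a policy. Call a hub *easy* if its designated gate has rank at most $\rho$, and *hard* otherwise. Call a copy *exposed* if it has more than $N^d/d$ easy hubs.

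Draw the secrets independently and uniformly. Each hub is easy with probability $\rho/R^d$. By Markov's inequality, each copy is exposed with probability at most $dJ'\rho/R^d\le4^{-d}$, independently of the others. The probability that at least $Q/d$ copies are exposed is therefore at most $2^Q4^{-Q}<2^{-b}$.

By a union bound, some choice of secrets leaves fewer than $Q/d$ copies exposed for every listed policy. Fix that choice and any listed policy. Every depth in $[J]$ then contains at least $(1-1/d)^2QN^d>0$ hard levels. The total number of hard levels is at least

$$(1-1/d)^2QN^dJ\ge(1-1/d)^3e^{-7/d}k\ge(1-10/d)k.$$

**The cost.** Let $j'<j$ be consecutive hard levels. Their depths differ by at most one, so every mistake at $j$ leads to level $j'$ or below. At least $\rho$ mistakes have probability at least $p_j$ each. By (1), $\tau_j\ge\rho\tau_{j'}$. The first hard level has $\tau_j\ge1/p_j\ge\rho$. Hence

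$$\log\tau\ge\Bigl(1-\frac{10}d\Bigr)k\log\rho\ge\Bigl(1-\frac{10}d\Bigr)k\Bigl(\frac{d-2}{d+2}\log\kappa-O_d(1)\Bigr)\ge(1-\varepsilon)k\log\kappa$$

for sufficiently large $\kappa$. ∎
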